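# Decentralized Training at Fixed Precision: The Network Replaces the Master Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Low precision saves both memory and bandwidth in distributed training, but two obstacles limit its use. Rounding the models that nodes *exchange* is believed to accumulate error in a decentralized network. Rounding the model that a node *stores* leaves SGD with an error floor proportional to the grid spacing $\delta$. The usual remedy for both is a full-precision copy of the model. This paper asks: *how accurately can a network train when no such copy exists anywhere?*

We analyze two algorithms for smooth nonconvex objectives. The first is the difference compression method of Tang et al. (2018) with a fixed quantizer; the analysis also covers the naive scheme that they reject. We prove that its rounding noise is self-limiting, and bound its floor on every network by a ratio of two Green functions. With identically distributed data and enough nodes, the floor falls from order $\delta$ to $\delta^{3/2}$ on a ring, and to $\delta^2$ on expanders and on tori of dimension at least two. These exponents are tight.

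The second algorithm rounds in pairs. On every connected network of $n$ nodes, with heterogeneous data, it converges at rate $O(1/\sqrt{nT})$ to a floor $O(\delta/n+\delta^2)$. This floor is optimal among methods that preserve the average and round their local steps independently. In contrast, synchronous SGD with one shared low-precision model cannot go below order $\delta/\sqrt n$.

## 1 Introduction

The number format of a model decides how much memory a worker needs and how many bits it sends. Decentralized training is used where these resources are scarce, so a coarse format is especially attractive there.

Tang et al. (2018) began the study of compressed decentralized training for nonconvex objectives. They set aside the direct approach, rounding the exchanged models, on the ground that its error does not shrink with the learning rate. Later methods such as CHOCO-SGD and Moniqua compress the messages but keep real-valued local models. On a single machine, SGD with rounded weights has a floor linear in the grid spacing (Li et al., 2017; Yang et al., 2019), which is why high-precision "master weights" are commonly kept.

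One might expect the two difficulties to compound. We show that decentralization can instead cure the second. When low-precision models are allowed to differ slightly, their disagreement stores the missing digits.

**Problem Formulation.** The $n\ge2$ nodes of a connected graph solve
$$\min_{x\in\mathbb R^N} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).$$
Between iterations, node $i$ stores one vector $x_t^{(i)}$ in the grid $\delta\mathbb Z^N$, starting from $x_0^{(i)}=0$. Messages are grid vectors. Arithmetic within an iteration is exact. We measure the models that the nodes actually hold:
$$\mathrm{Err}_T=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\|\nabla f(x_t^{(i)})\|^2 .$$
The *floor* is the limit of $\mathrm{Err}_T$ as $T\to\infty$. Upper bounds refer to the upper limit and lower bounds to the lower limit.

**Summary of Technical Contributions.** Let $\beta=\delta\sqrt N$, let $L$ be the smoothness constant, and let $\sigma^2$ bound the gradient variance. We study *node rounding* (NR-PSGD) and *pair rounding* (PR-PSGD). The table gives worst-case floors at the best constant learning rate, for identically distributed data and $\sigma\ge L\beta$.

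| Method | Network | Floor |
|---|---|---|
| SGD (known) | one machine | $L\beta\sigma$ |
| Synchronous SGD, one shared model | all-reduce | at least $L\beta\sigma/\sqrt n+L^2\beta^2$ |
| NR-PSGD | ring | $L\beta\sigma/n+(L\beta)^{3/2}\sigma^{1/2}$ |
| NR-PSGD | 2-dimensional torus, $n\ge(\sigma/L\beta)^2$ | $L^2\beta^2$ |
| NR-PSGD | higher-dimensional tori, expanders | $L\beta\sigma/n+L^2\beta^2$ |
| PR-PSGD | every connected graph | $L\beta\sigma/n+L^2\beta^2$ |

The last four rows have matching upper and lower bounds. No algorithm with a grid output can avoid the term $L^2\beta^2$. The term $L\beta\sigma/n$ is a *linear speedup in precision*. In the small-step limit, the average of PR-PSGD has exactly the law of SGD with master weights on a grid $n$ times finer.

The main new tool is an inequality showing that, on every network, the rounding noise of the naive scheme does shrink with the learning rate.

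**Definitions and notations.**

- $X_t=[x_t^{(1)},\dots,x_t^{(n)}]$, and $\overline X_t$ is the average of its columns.
- $G_t$ has columns $g_t^{(i)}=\nabla F_i(x_t^{(i)};\xi_t^{(i)})$.
- $\Delta=f(0)-\inf f$.
- $W$ is the mixing matrix, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and $\rho=\max_{k\ge2}|\lambda_k|$.
- $\mathcal G_i(s)=\sum_{r=0}^{s-1}(W^{2r})_{ii}$ is the truncated Green function.
- $H=\sum_{k\ge2}(1-\lambda_k^2)^{-1}$ is the Kemeny constant of $W^2$.
- $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. In examples, the constants may also depend on the dimension of a torus or the gap of an expander.

## 2 Related work

**Decentralized training with compression.** Lian et al. (2017) proved linear speedup for decentralized parallel SGD (D-PSGD). The guarantee of Tang et al. (2018) for difference compression (DCD-PSGD) requires a small *relative* compression error, which a fixed grid does not have. Their extrapolation method, CHOCO-SGD (Koloskova et al., 2020) and Moniqua (Lu and De Sa, 2020) all store real-valued models. Lu and De Sa also prove that the naive scheme has a positive floor, with a lower bound proportional to $\delta^2$.

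**Low-precision training.** Li et al. (2017) bound the floor of rounded SGD for convex objectives and compare it with BinaryConnect (Courbariaux et al., 2015), which keeps master weights. Yang et al. (2019) prove a lower bound of order $\sigma\delta$ and reduce the error with a high-precision running average. Markov et al. (2023) analyze distributed training of one shared quantized model. Nedić et al. (2008) study decentralized subgradient methods with quantized storage, and Aketi et al. (2021) study low-precision decentralized training experimentally. We know of no earlier bound in which the rounding floor decreases as $1/n$.

**Quantized consensus.** Aysal et al. (2008) showed that gossip with stochastic rounding reaches consensus on a grid point, where its noise vanishes. Our inequality is a quantitative counterpart for a system that gradients keep perturbing. It uses the pair duality of the voter model (Holley and Liggett, 1975). The mixing step of PR-PSGD comes from quantized consensus (Kashyap et al., 2007) and discrete load balancing. The telescoping estimate that we use for it is due to Sauerwald and Sun (2012).

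**Noise in linear networks.** Green functions and the Kemeny constant are known to govern additive noise in consensus (Jadbabaie and Olshevsky, 2019) and in D-PSGD (Vogels et al., 2022). Croci and Giles (2023) obtain dimension-dependent bounds of this kind for stochastic rounding in the heat equation. Such arguments correspond to the case $s=1$ of Theorem 1 below.

## 3 Preliminary: D-PSGD and stochastic rounding

D-PSGD with learning rate $\gamma$ is the recursion $X_{t+1}=X_tW-\gamma G_t$. Stochastic rounding is the map
$$C(y)=\delta\lfloor y/\delta+U\rfloor,\qquad U\text{ uniform on }[0,1),$$
applied independently to each entry. It is unbiased, and its variance on a vector is at most $\beta^2/4$.

If rounding is treated as additive noise of that variance, it contributes
$$\frac{L\beta^2}{n\gamma}+\frac{L^2\beta^2H}{n} \tag{1}$$
to the error bound of D-PSGD. The first term diverges as $\gamma\to0$. The second grows like $n$ on a ring and like $\log n$ on a two-dimensional torus. This is the apparent accumulation of error. Theorem 1 removes both divergences.

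## 4 Fixed-Precision, Decentralized Algorithms

Both algorithms have the form
$$X_{t+1}=C(Y_t-\gamma G_t),\qquad \overline Y_t=\overline X_t, \tag{2}$$
where the mixed models $Y_t$ are computed without using the samples of iteration $t$.

**Assumption 1.**

1. **Lipschitz gradients:** each $\nabla f_i$ is $L$-Lipschitz, and $\Delta<\infty$.
2. **Mixing matrix:** $W$ is symmetric and nonnegative, with $W\mathbf 1=\mathbf 1$.
3. **Spectral gap:** $\rho<1$.
4. **Bounded variance:** stochastic gradients are unbiased, and for all $i$ and $x$,
$$\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2 .$$
5. **Independence:** all samples and all rounding variables $U$ are independent.

### 4.1 Node rounding approach

> **Algorithm 1 (NR-PSGD).** In iteration $t$, each node $i$:
> 1. computes $g_t^{(i)}$;
> 2. exchanges models with its neighbors;
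> 3. sets $x_{t+1}^{(i)}=C\big(\sum_jW_{ij}x_t^{(j)}-\gamma g_t^{(i)}\big)$.

Rounding commutes with shifts by grid vectors, so
$$X_{t+1}=X_t+C(X_tW-\gamma G_t-X_t).$$
Algorithm 1 is therefore exactly DCD-PSGD with a fixed quantizer. The naive scheme of Tang et al. is $X_{t+1}=C(X_t)W-\gamma G_t$. Its messages $C(X_t)$ also follow Algorithm 1, except that each gradient is evaluated before rounding instead of after.

**Theorem 1.** *There is a universal $c\in(0,1/2]$ such that the following holds under Assumption 1. Let $\gamma\le c(1-\rho)/L$ and $\tau=\lceil1/(\gamma L)\rceil$. Let $s\in\{1,\dots,\tau\}$ either equal $1$ or satisfy*
$$\gamma\Big(s\sigma+s\zeta+\frac{\zeta}{1-\rho}\Big)\le\beta. \tag{3}$$
*Then Algorithm 1 satisfies, for every $T$,*
$$\mathrm{Err}_T\lesssim\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{n}+L^2\gamma^2\Big(\frac{H\sigma^2}{n}+\frac{\zeta^2}{(1-\rho)^2}\Big)+L^2\beta^2\Lambda,
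\qquad \Lambda=\max_i\frac{\mathcal G_i(\tau)}{\mathcal G_i(s)}.$$
*The same bound holds for $\frac1T\sum_t\mathbb E\|\nabla f(\overline X_t)\|^2$, and for the naive scheme.*

Here $\tau$ is the time scale of the optimization, and $s$ is roughly the time that the gradients need to change a stored coordinate once. Two choices of parameters make the bound explicit.

**Corollary 2.**

*(i) On every network, if $\gamma\le c(1-\rho)\min\{1/L,\ \beta/(\sigma+\zeta)\}$, then*
$$\mathrm{Err}_T\lesssim\frac{\Delta}{\gamma T}+L\beta(\sigma+\zeta)+L^2\beta^2 .$$

*(ii) Suppose that $W$ is vertex-transitive, $\zeta=0$, and $R:=\sigma/(L\beta)\ge1$. With $\gamma=c/(2L(H+R))$,*
$$\mathrm{Err}_T\lesssim\frac{L\Delta(H+R)}{T}+\frac{L\beta\sigma}{n_{\rm eff}},\qquad
n_{\rm eff}=1+\sum_{k=2}^n\min\Big\{1,\frac{R}{H(1-\lambda_k^2)}\Big\}.$$

**No accumulation of error.** The floor in (i) depends on neither the network nor the learning rate. For $\zeta=0$ it has the order of the floor on a single machine, so rounding the exchanged models costs nothing further.

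The reason is that rounding an average of grid values is never more dispersed than copying one of them at random. Lemma 10 turns this into a bound of order $\beta^2/\mathcal G(s)$ on the rounding variance. This bound tends to zero with $\gamma$.

**Linear speedup in precision.** Consider a $D$-dimensional torus with equal weights on closed neighborhoods. Then $1-\lambda_k^2\asymp(k/n)^{2/D}$ for $k\ge2$.

- For $D=1$, we have $H\asymp n^2$ and $n_{\rm eff}\asymp\min\{n,\sqrt R\}$.
- For $D=2$, we have $H\asymp n\log n$. If $n\ge R^2$, then $n_{\rm eff}\gtrsim\sum_{R\le k\le n}R/(k\log n)\gtrsim R$.
- For $D\ge3$, we have $H\asymp n$ and $n_{\rm eff}\asymp\min\{n,R\}$.

On any expander, $\mathcal G_i(\tau)\le\tau/n+O(1)$, so Theorem 1 gives the same floor as for $D\ge3$. These well-connected cases need only $s=1$. Large rings, the two-dimensional torus and part (i) need the new inequality.

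**Consistency with D-PSGD.** Taking $s=1$ and $\beta\to0$ recovers the usual full-precision bound.

### 4.2 Pair rounding approach

NR-PSGD loses part of the speedup on a ring, and it needs a learning rate that is not too small. Both defects disappear if mixing conserves the sum of the models exactly.

Let $\mathcal M_t$ be i.i.d. random matchings of the graph, independent of all other randomness. Let $W_t$ be the matrix that averages each matched pair, and put $W=\mathbb EW_t$. Every connected graph admits a choice with $\rho<1$, for example a random color class of an edge coloring.

> **Algorithm 2 (PR-PSGD).** In iteration $t$:
> 1. each node computes $g_t^{(i)}$;
> 2. each pair $\{i,j\}\in\mathcal M_t$ with $i<j$ sets
> $$y_t^{(i)}=C\big((x_t^{(i)}+x_t^{(j)})/2\big),\qquad y_t^{(j)}=x_t^{(i)}+x_t^{(j)}-y_t^{(i)},$$
> and each unmatched node sets $y_t^{(i)}=x_t^{(i)}$;
> 3. each node sets $x_{t+1}^{(i)}=C(y_t^{(i)}-\gamma g_t^{(i)})$.

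**Theorem 3.** *Under Assumption 1, if $\gamma\le c(1-\rho)/L$, then Algorithm 2 satisfies*
$$\mathrm{Err}_T\lesssim\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{n}+\frac{L^2\gamma^2(\sigma+\zeta)^2}{(1-\rho)^2}+\frac{L\beta(\sigma+\zeta)}{n}+L^2\beta^2 .$$

**Corollary 4.** *With a suitable constant learning rate,*
$$\mathrm{Err}_T\lesssim\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{L\Delta(\sigma+\zeta)}{(1-\rho)T}\Big)^{2/3}+\frac{L\Delta}{(1-\rho)T}+\frac{L\beta(\sigma+\zeta)}{n}+L^2\beta^2 .$$

**Linear speedup.** The leading rate is the optimal full-precision rate for $nT$ samples (Arjevani et al., 2023). Now fix a target $\mathrm{Err}_T\le\epsilon^2$. In the worst case, merely storing an answer requires $\beta\lesssim\epsilon/L$. PR-PSGD can train on a grid of this order once $n\gtrsim(\sigma+\zeta)/\epsilon$. By Theorem 6(b), synchronous SGD with one shared model needs $n\gtrsim\sigma^2/\epsilon^2$ on the same grid.

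**Consistency with master weights.** For very coarse grids the term $L^2\beta^2$ is uninformative, but an exact statement is still available. Let $C_{\delta/n}$ round to the grid $(\delta/n)\mathbb Z^N$. SGD with $\log_2n$ extra bits of master weights is
$$m_{t+1}=C_{\delta/n}\big(m_t-\gamma\nabla F_{I_t}(C(m_t);\xi_t)\big),\qquad m_0=0, \tag{4}$$
where $I_t$ is a uniformly random node and $\xi_t\sim\mathcal D_{I_t}$.

**Theorem 5.** *Suppose only that $\rho<1$, that the independence assumptions hold, and that the stochastic gradients are bounded. As $\gamma\to0$, the processes $(\overline X_{\lfloor t/\gamma\rfloor})_{t\ge0}$ of Algorithm 2 and $(m_{\lfloor t/\gamma\rfloor})_{t\ge0}$ converge in finite-dimensional distributions to the same Markov jump process.*

## 5 Lower Bounds

All three lower bounds use the instance
$$F_i(x;\xi)=\frac L2\|x-x^*\|^2-\frac{\sigma}{\sqrt N}\,\xi^\top x,\qquad \xi\text{ uniform on }\{-1,1\}^N .$$
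It satisfies Assumption 1 with $\zeta=0$.

**Theorem 6.** *The following hold for every constant learning rate $\gamma>0$.*

*(a) For $x^*=(\delta/2,\dots,\delta/2)$, every method of the form (2) has floor at least*
$$\tfrac14\max\{L^2\beta^2,\ L\beta\sigma/n\}.$$
*The rule producing $Y_t$ may use unlimited memory and communication.*

*(b) For the same $x^*$, synchronous SGD, $x_{t+1}=C(x_t-\frac\gamma n\sum_ig_t^{(i)})$, has floor at least*
$$\max\{L^2\beta^2/4,\ L\beta\sigma/(7\sqrt n)\}.$$

*(c) Let $x^*=0$ and $\sigma\ge L\beta$. On a ring of any size $n\ge3$ with weights $1/3$, NR-PSGD has floor $\gtrsim(L\beta)^{3/2}\sigma^{1/2}$. If $\gamma\sigma\le\beta$, its floor is also $\gtrsim L^2\beta^2\Lambda$, where $\Lambda$ is defined with $\tau=\lceil1/(\gamma L)\rceil$ and $s=\lfloor\beta/(\gamma\sigma)\rfloor$.*

**Comparison between NR-PSGD and PR-PSGD.** Part (c) shows that the Green function ratio is the true order of the floor on rings, at every learning rate $\gamma\le\beta/\sigma$ allowed by Theorem 1. In particular, as $\gamma\to0$ on a fixed ring, NR-PSGD falls back to the single-machine floor. PR-PSGD keeps its speedup in that limit, at the price of coordinating pairs.

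## 6 Conclusion

Rounding the exchanged models does leave a positive floor, but the network does not amplify it. Disagreement among low-precision models can serve as master weights. Independent rounding makes full use of this on large tori of dimension at least two and on expanders. Pair rounding does so on every connected graph.

The results have limits. Theorem 1 is proved tight only on the networks listed above. The term $L\beta\sigma/n$ is a lower bound only for methods of the form (2), which excludes an explicitly sharded master copy (Rajbhandari et al., 2020). The grid is unbounded, so overflow is not modeled.

---

# Supplemental Materials: Proofs

Let $D_t$ have columns $\nabla f_i(x_t^{(i)})$, and write (2) as
$$X_{t+1}=Y_t-\gamma D_t+Z_t .$$
Given the past and $Y_t$, the columns $z_t^{(i)}$ of $Z_t$ are independent and have mean zero.

**Proof organization.** Section A contains the facts common to both algorithms. Sections B and C analyze Algorithms 1 and 2. Section D proves the lower bounds.

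**Notations.** For a random sequence, put $\langle a\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb Ea_t$. Define
$$V=\Big\langle\tfrac1n\|X-\overline X\mathbf 1^\top\|_F^2\Big\rangle,\qquad S=\big\langle\|\nabla f(\overline X)\|^2\big\rangle+L^2V,$$
$$\kappa^2=\Big\langle\tfrac1n\|D-\overline D\mathbf 1^\top\|_F^2\Big\rangle,\qquad \Gamma^2=\Big\langle\tfrac1n\|G\|_F^2\Big\rangle .$$
Let $u_i=\langle\|z^{(i)}\|^2\rangle$. Let $q_i$ be the time average of the rounding error $\mathbb E\|x_{t+1}^{(i)}-y_t^{(i)}+\gamma g_t^{(i)}\|^2$.

All these quantities are finite. Assumption 1 gives
$$\mathrm{Err}_T\le2S,\qquad u_i\le\gamma^2\sigma^2+q_i,\qquad \kappa^2\le2\zeta^2+2L^2V,\qquad \Gamma^2\le\sigma^2+3\zeta^2+3S. \tag{5}$$

## A General bound with rounding noise

**Lemma 7.** *For real $y,y'$:*

1. *If $Y$ is grid-valued with mean $y$ and $\varphi$ is convex, then $\mathbb E\varphi(C(y))\le\mathbb E\varphi(Y)$.*
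2. *If two roundings use the same $U$, then $\mathbb E|C(y)-C(y')|=|y-y'|$.*
3. *For an independent rounding $C'$, we have $\operatorname{Var}C(y)=\frac\delta2\mathbb E|C(y)-C'(y)|$. This variance is $\delta$-Lipschitz in $y$, vanishes on the grid, and is at most $\delta^2/4$.*

*Proof.* The map $y\mapsto\mathbb E\varphi(C(y))$ is the linear interpolation of $\varphi$ between grid points. It is convex, so Jensen's inequality gives part 1.

For fixed $U$, the map $C$ is nondecreasing. Together with unbiasedness, this gives part 2.

If $\theta$ is the fractional part of $y/\delta$, both expressions in part 3 equal $\delta^2\theta(1-\theta)$. ∎

**Lemma 8.** *For any method (2) with $\gamma L\le1$,*
$$S\le\frac{2\Delta}{\gamma T}+2L^2V+\frac{L}{\gamma n^2}\sum_iu_i .$$

*Proof.* We have $\overline X_{t+1}=\overline X_t-\gamma\overline D_t+\overline Z_t$. By smoothness, the identity $2a^\top b=\|a\|^2+\|b\|^2-\|a-b\|^2$, and $\gamma L\le1$,
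$$\mathbb Ef(\overline X_{t+1})\le\mathbb Ef(\overline X_t)-\frac\gamma2\mathbb E\|\nabla f(\overline X_t)\|^2+\frac\gamma2\mathbb E\|\nabla f(\overline X_t)-\overline D_t\|^2+\frac L2\mathbb E\|\overline Z_t\|^2 .$$
Average over $t$, and use $\langle\|\nabla f(\overline X)-\overline D\|^2\rangle\le L^2V$ and $\langle\|\overline Z\|^2\rangle=n^{-2}\sum_iu_i$. ∎

## B Analysis for Algorithm 1

By the spectral theorem, $(W^{2r})_{ii}$ is nonincreasing in $r$ and tends to $1/n$. Hence, for $s\le\tau$,
$$s/n\le\mathcal G_i(s)\le s,\qquad 1\le\Lambda\le\tau/s,\qquad \sum_i\mathcal G_i(\tau)\le\tau+H. \tag{6}$$

**Lemma 9.** *Let $\phi\ge0$ be a function on the spectrum of $W$ with $\phi(1)=0$, and put $\Phi=\phi(W)$. Then*
$$\Big\langle\tfrac1n\|X\Phi^{1/2}\|_F^2\Big\rangle^{1/2}\le\Big(\frac1n\sum_iu_i\sum_{r\ge0}(W^{2r}\Phi)_{ii}\Big)^{1/2}+\gamma\kappa\max_{k\ge2}\frac{\sqrt{\phi(\lambda_k)}}{1-|\lambda_k|}.$$

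*Proof.* Write $X_t=\sum_{r<t}(Z_r-\gamma D_r)W^{t-1-r}$ and apply the triangle inequality.

The vectors $z_r^{(i)}$ are mutually orthogonal in mean square, and $(W^{2r}\Phi)_{ii}\ge0$. This gives the first term.

Along the $k$th eigenvector, the part involving $D$ is a convolution with $(\lambda_k^r)_{r\ge0}$. That sequence has $\ell_1$ norm $1/(1-|\lambda_k|)$, so Young's convolution inequality gives the second term. ∎

The next lemma is the self-limiting property. Put
$$Q_s=\frac1n\sum_i\mathcal G_i(s)\,q_i .$$
We show that the *absolute* disagreement between nodes is at least of order $Q_s/\delta$, while the *squared* disagreement is at most of order $Q_s$, up to gradient terms. The two are compatible only if $Q_s$ is small.

**Lemma 10.** *For every integer $s\ge1$ and every $\gamma>0$,*
$$Q_s\lesssim\beta^2+\beta\gamma\Big(s\sigma+s\Gamma+\kappa\sqrt{\frac{s}{1-\rho}}\Big).$$

*Proof.* Define
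$$A_r(X)=\frac1n\sum_{a,b}(W^{2r})_{ab}\|x^{(a)}-x^{(b)}\|_1,\qquad B_r(X)=\frac1n\sum_{a,b}(W^{2r})_{ab}\|x^{(a)}-x^{(b)}\|^2 .$$
The weights $(W^{2r})_{ab}/n$ sum to one, so $\langle A_s\rangle\le\sqrt{N\langle B_s\rangle}$.

*Step 1: a lower bound on $A_s$.* Let $\hat X=C(X_tW)$ use the same rounding variables as $X_{t+1}$. Let $\hat X'$ be an independent rounding of $X_tW$. Put
$$v_{t,a}=\mathbb E\big\|\hat x^{(a)}-(X_tW)^{(a)}\big\|^2 .$$

Apply Lemma 7(1) in each coordinate, first to $\hat x^{(a)}$ and then to $\hat x'^{(b)}$. For all $a,b$, this gives
$$\mathbb E\|\hat x^{(a)}-\hat x'^{(b)}\|_1\le\sum_{i,j}W_{ai}W_{bj}\,\mathbb E\|x_t^{(i)}-x_t^{(j)}\|_1. \tag{7}$$
For $a\ne b$, the left side equals $\mathbb E\|\hat x^{(a)}-\hat x^{(b)}\|_1$. For $a=b$, it equals $2v_{t,a}/\delta$ by Lemma 7(3).

Multiply (7) by $(W^{2r})_{ab}/n$ and sum over $a,b$:
$$\mathbb EA_r(\hat X)+\frac2{\delta n}\sum_a(W^{2r})_{aa}v_{t,a}\le\mathbb EA_{r+1}(X_t).$$
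By Lemma 7(2),
$$\mathbb EA_r(X_{t+1})\le\mathbb EA_r(\hat X)+\frac{2\gamma}{n}\sum_a\mathbb E\|g_t^{(a)}\|_1 .$$

Average over $t$, and write $v_a$ for the average of $v_{t,a}$. Since $A_r(X_0)=0\le A_r(X_T)$,
$$\langle A_r\rangle+\frac2{\delta n}\sum_a(W^{2r})_{aa}v_a\le\langle A_{r+1}\rangle+2\gamma\sqrt N\,\Gamma .$$
Summing over $0\le r<s$ and using $A_0=0$ gives
$$\frac1n\sum_a\mathcal G_a(s)v_a\le\frac\delta2\langle A_s\rangle+s\gamma\beta\Gamma .$$

Lemma 7(3) also gives $q_a\le v_a+\delta\gamma\langle\|g^{(a)}\|_1\rangle$. Since $\mathcal G_a(s)\le s$,
$$Q_s\le\frac\beta2\sqrt{\langle B_s\rangle}+2s\gamma\beta\Gamma. \tag{8}$$

*Step 2: an upper bound on $B_s$.* We have $B_s(X)=\frac2n\|X\Phi^{1/2}\|_F^2$ with $\Phi=I-W^{2s}$. Moreover,
$$\sum_{r\ge0}(W^{2r}\Phi)_{ii}=\mathcal G_i(s)-\frac sn,\qquad 1-\lambda^{2s}\le2s(1-|\lambda|).$$
Lemma 9 and (5) therefore give
$$\sqrt{\langle B_s\rangle/2}\le\sqrt{Q_s+s\gamma^2\sigma^2}+\gamma\kappa\sqrt{\frac{2s}{1-\rho}} .$$
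Substitute this into (8), and use $\beta\sqrt{Q_s/2}\le Q_s/2+\beta^2/4$. ∎

**Proof of Theorem 1.** Apply Lemma 9 with $\Phi=I-\mathbf 1\mathbf 1^\top/n$. Since $\tau\ge1/(1-\rho)$, we have $\rho^{2\tau}\le1/2$, and hence $\sum_{r\ge0}(W^{2r}\Phi)_{ii}\le2\mathcal G_i(\tau)$. With (5), this yields
$$V\le\frac4n\sum_i\mathcal G_i(\tau)u_i+\frac{4\gamma^2(\zeta^2+L^2V)}{(1-\rho)^2}.$$
For $c\le1/4$, the last occurrence of $V$ is absorbed on the left.

By (6), $L/(\gamma n)\le L^2\mathcal G_i(\tau)$. Lemma 8, (5) and (6) now give
$$S\lesssim\frac{\Delta}{\gamma T}+L^2\gamma^2\sigma^2\,\frac{\tau+H}{n}+\frac{L^2\gamma^2\zeta^2}{(1-\rho)^2}+L^2\Lambda Q_s. \tag{9}$$
Note that $L\gamma\tau\le2$. If $s=1$, then $Q_s\le\beta^2/4$, and the claimed bound follows.

Otherwise, insert $\Gamma\lesssim\sigma+\zeta+\sqrt S$ and $\kappa\lesssim\zeta+\sqrt S$ into Lemma 10. Use condition (3), the inequality $\sqrt{s/(1-\rho)}\le s+1/(1-\rho)$, and $\max\{s,1/(1-\rho)\}\le\tau$. The result is
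$$Q_s\lesssim\beta^2+\beta\gamma\sqrt{s\tau S}.$$
Since $\Lambda s\le\tau$,
$$L^2\Lambda Q_s\lesssim L^2\beta^2\Lambda+L\beta\sqrt{\Lambda S}.$$
By the arithmetic–geometric mean inequality, the last term is absorbed in (9) at a cost $O(L^2\beta^2\Lambda)$. This bounds $S$, and hence both error measures.

For the naive scheme, apply the proof to its rounded messages. Each gradient is then taken at a point that is determined by the past and lies within $\beta$ of the message. In the gradient estimates of (5) and Lemma 8, $V$ is replaced by $2V+2\beta^2$. This adds $O(L^2\beta^2\Lambda)$ to the final bound. Passing from the messages to the unrounded models adds $O(L^2\beta^2)$. ∎

**Proof of Corollary 2.** For (i), take
$$s=\min\Big\{\tau,\ \Big\lfloor\frac{\beta}{2\gamma(\sigma+\zeta)}\Big\rfloor\Big\}\ge1 .$$
Condition (3) holds, and $\Lambda\le\tau/s\lesssim1+(\sigma+\zeta)/(L\beta)$. Since $H/n\le1/(1-\rho)$, the middle terms of Theorem 1 are $O(L\beta\sigma+L^2\beta^2)$.

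For (ii), the learning rate is admissible because $H\ge1/(2(1-\rho))$. Take $s=\lfloor(H+R)/R\rfloor$, which satisfies (3) and $1\le s\le\tau$. By transitivity, $n\mathcal G_i(\tau)\lesssim H+R$, and
$$n\mathcal G_i(s)=s+\sum_{k\ge2}\frac{1-\lambda_k^{2s}}{1-\lambda_k^2}\gtrsim s+\sum_{k\ge2}\min\Big\{s,\frac1{1-\lambda_k^2}\Big\}\gtrsim s\,n_{\rm eff}.$$
The last step uses $s\le2H/R$ when $R\le H$, and $s=1$ otherwise. Thus $\Lambda\lesssim R/n_{\rm eff}$.

The terms containing $\sigma^2$ are $O(\sigma^2/(n(H+R)))=O(L\beta\sigma/n)$, and $n_{\rm eff}\le n$. ∎

## C Analysis for Algorithm 2

**Proof of Theorem 3.** Put $p=1-\rho$, and let $e_i$ be the standard basis of $\mathbb R^n$. The mixing step is
$$Y_t=X_tW_t+\sum_{\{i,j\}\in\mathcal M_t}\varepsilon_{t,ij}(e_i-e_j)^\top,\qquad \|\varepsilon_{t,ij}\|\le\beta/2 .$$
Given all the matchings, the vectors $\varepsilon_{t,ij}$ are martingale differences.

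Split $X_t=X_t'+X_t''$, where $X_0'=X_0''=0$ and
$$X_{t+1}'=X_t'W_t+\sum_{\{i,j\}\in\mathcal M_t}\varepsilon_{t,ij}(e_i-e_j)^\top,\qquad X_{t+1}''=X_t''W_t-\gamma D_t+Z_t .$$

Fix $t$ and a node $a$. Put $\pi_{t-1}=e_a$ and $\pi_{r-1}=W_r\pi_r$. Then
$$X_t'e_a=\sum_{r<t}\sum_{\{i,j\}\in\mathcal M_r}\varepsilon_{r,ij}\big(\pi_r(i)-\pi_r(j)\big),$$
and
$$\sum_{\{i,j\}\in\mathcal M_r}\big(\pi_r(i)-\pi_r(j)\big)^2=2\big(\|\pi_r\|^2-\|\pi_{r-1}\|^2\big).$$
Orthogonality and telescoping give $\mathbb E\|X_t'e_a\|^2\le\beta^2/2$.

Next let $b_t=\frac1n\mathbb E\|X_t''-\overline{X''_t}\mathbf 1^\top\|_F^2$. Since $W_t$ is an orthogonal projection, $\mathbb E\|W_tx\|^2=x^\top Wx\le\rho\|x\|^2$ for $x\perp\mathbf 1$. Therefore
$$b_{t+1}\le\Big(1-\frac p2\Big)b_t+\frac{3\gamma^2}{pn}\mathbb E\|D_t-\overline D_t\mathbf 1^\top\|_F^2+\frac1n\mathbb E\|Z_t\|_F^2 .$$
With $\bar u=\frac1n\sum_iu_i$, averaging over $t$ gives
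$$V\le\beta^2+\frac{12\gamma^2\kappa^2}{p^2}+\frac{4\bar u}{p}.$$
For $c\le1/7$, the part $2L^2V$ of the bound on $\kappa^2$ is absorbed on the left.

Because $Y_t$ lies on the grid, Lemma 7(3) gives $\bar u\le\gamma^2\sigma^2+\gamma\beta\Gamma$. By Lemma 8 and (5),
$$S\lesssim\frac{\Delta}{\gamma T}+L^2\beta^2+\frac{L^2\gamma^2\zeta^2}{p^2}+\Big(\frac{L^2\gamma}{p}+\frac Ln\Big)\Big(\gamma\sigma^2+\beta(\sigma+\zeta+\sqrt S)\Big).$$
The coefficient of $\sqrt S$ is at most $2L\beta$, so this term is absorbed at a cost $O(L^2\beta^2)$. Finally,
$$\frac{L^2\gamma\beta(\sigma+\zeta)}{p}\le L^2\beta^2+\frac{L^2\gamma^2(\sigma+\zeta)^2}{p^2}.\qquad∎$$

**Proof of Corollary 4.** Substitute
$$\gamma=\min\Big\{\frac{cp}{L},\ \Big(\frac{n\Delta}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac{\Delta p^2}{L^2(\sigma+\zeta)^2T}\Big)^{1/3}\Big\}$$
into Theorem 3. ∎

**Proof of Theorem 5.** First consider the chain with mixing steps only. It conserves $\overline X$ and never increases $\|X\|_F^2$, so it visits finitely many states. Call a state *balanced* if, in each coordinate, the values differ by at most $\delta$.

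Suppose a coordinate is unbalanced. Choose a path from a maximum to a minimum along edges that can be matched; one exists because $\rho<1$. With positive probability these edges are matched in order and the maximum is carried along the path, all other values staying put, until some matched pair differs by at least $2\delta$. At that moment $\|X\|_F^2$ decreases. Hence the chain reaches the balanced states almost surely.

On balanced states, each matched pair swaps each coordinate independently with probability $1/2$. This chain is symmetric, aperiodic and irreducible on the balanced states with a given average $m$. Its stationary law is uniform. Under that law, each node's model is distributed as $C(m)$.

Now restore the gradient steps, which add $C(-\gamma g_t^{(i)})$ to the mixed models. In state $X$, a step changes only coordinate $k$ of the average, by $\mp\delta/n$, with probability
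$$\frac\gamma\delta\sum_i\mathbb E\big(\partial_kF_i(x^{(i)};\xi)\big)^{\pm}+O(\gamma^2).$$
Two or more nonzero increments occur together with probability $O(\gamma^2)$.

Until the first nonzero increment, the state follows the mixing chain. By the ergodic theorem for that finite chain, the rescaled time and the type of the first increment converge to those of competing exponential clocks with rates
$$\frac1\delta\sum_i\mathbb E\big(\partial_kF_i(C(m);\xi)\big)^{\pm}. \tag{10}$$
The convergence is uniform over any finite set of starting states. The strong Markov property therefore extends it to any fixed number of jumps. The rates are bounded, so the finite-dimensional distributions converge.

In (4), a jump by $\mp\delta/n$ in coordinate $k$ has probability $\gamma$ times (10), up to $O(\gamma^2)$. The two limits agree. ∎

## D Why can the floors not be lowered?

Measure each coordinate in units of $\delta$, and put
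$$a=\gamma L,\qquad R=\frac{\sigma}{L\beta},\qquad \mu=aR=\frac{\gamma\sigma}{\beta}.$$
A gradient step then adds $-a(x-x^*)+\mu\xi$ with $\xi=\pm1$. A mean squared distance $e$ from $x^*$ in each coordinate corresponds to an error $L^2\beta^2e$.

**Proof of Theorem 6(a) and (b).** Every integer is at distance at least $1/2$ from $x^*$. This gives the bound $L^2\beta^2/4$.

Let $\eta$ have mean zero, let $Y=C(y+\eta)$, and let $(\eta',Y')$ be an independent copy. Since $Y$ and $Y'$ are integers, Jensen's inequality gives
$$\operatorname{Var}Y=\tfrac12\mathbb E(Y-Y')^2\ge\tfrac12\mathbb E|Y-Y'|\ge\tfrac12\mathbb E|\eta-\eta'|\ge\tfrac12\mathbb E|\eta| .$$

Hence the mean squared error of one coordinate of the average model satisfies
$$e_{t+1}\ge(1-a)^2e_t+\nu .$$
In (a), the nodes round independently given $Y_t$ and the past, so we may take $\nu=\mu/(2n)$. In (b), we may take $\nu=\mu/(2\sqrt{3n})$, because the average $\bar\xi$ of $n$ signs satisfies
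$$\mathbb E|\bar\xi|\ge\frac{(\mathbb E\bar\xi^2)^{3/2}}{(\mathbb E\bar\xi^4)^{1/2}}\ge\frac1{\sqrt{3n}}.$$

In both cases $\liminf_te_t\ge\nu/(2a)$. By convexity, the mean error of the nodes is at least the error of their average. ∎

For part (c), we must rule out that upward and downward rounding errors cancel each other quickly. From now on, $W$ is the ring matrix with weights $1/3$.

**Lemma 11.** *There is a universal $\mu_0\in(0,1/2]$ with the following property. Let $w_0=0\in\mathbb Z^n$ and*
$$w_{t+1}=C(Ww_t+\mu\xi_t),$$
*where the $\xi_t(i)$ are independent signs. If $\ell$ is a power of two and $\mu\ell\le2\mu_0$, then $\mathbb E|w_\ell(i)|\ge\mu\ell/2$.*

*Proof.* Put $h_t=\mathbb E|w_t(i)|$, which does not depend on $i$. Then $h_1=\mu$. We first prove
$$h_t\le\mu t,\qquad \mathbb E|w_t(i)-w_t(i+1)|\lesssim\mu\sqrt t,\qquad \mathbb E\big[w_t(i)^+w_t(j)^-\big]\le\frac{\mu^2t^2}{4}. \tag{11}$$

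The first bound follows from $\mathbb E|C(y)|=|y|$.

For the second, let $d_t(i,j)=\mathbb E|w_t(i)-w_t(j)|$. For $i\ne j$, inequality (7) and Lemma 7(2) give
$$d_{t+1}(i,j)\le2\mu+\sum_{i',j'}W_{ii'}W_{jj'}d_t(i',j').$$
Also $d_t(i,i)=0$. Thus $d_t(i,j)\le2\mu\sum_{r<t}\Pr(T_{ij}>r)$, where $T_{ij}$ is the meeting time of two independent walks.

Lift the walks to $\mathbb Z$, which can only delay their meeting. Started at $0$, their difference is at $0$ at time $r$ with probability $\gtrsim(r+1)^{-1/2}$. Decomposing at the last visit to $0$ shows that the probability of no return within $r$ steps is $\lesssim(r+1)^{-1/2}$. The difference moves from $0$ to $1$ with probability $2/9$, so $\Pr(T_{i,i+1}>r)\lesssim(r+1)^{-1/2}$. Summing over $r$ proves the second bound.

For the third, the product vanishes when $i=j$. For $i\ne j$, its factors at time $t+1$ are independent given $w_t$, and
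$$\mathbb E[w_{t+1}(i)^\pm\mid w_t]\le(Ww_t^\pm)(i)+\mu/2 .$$
The maximum of the expected product over pairs therefore grows by at most $\mu h_t/2+\mu^2/4$ in step $t$. This proves (11).

We now show that $h_t$ nearly doubles when $t$ doubles. Fix $i$, suppose $\theta:=\mu t\le1$, and put $K=\theta^{-1/5}$. Define
$$P_\pm=(W^tw_t^\pm)(i).$$
Let $\mathcal N$ be the event that $w_t$ is nonzero somewhere within distance $K\sqrt t$ of $i$.

On $\mathcal N$, either $w_t(i)\ne0$ or two neighbors in this window differ. By (11) and integrality,
$$\Pr(\mathcal N)\lesssim K\theta,\qquad \mathbb E[P_+P_-]\le\theta^2/4 .$$
By symmetry, $\mathbb E(P_++P_-)=h_t$. Off $\mathcal N$, only sites outside the window contribute to $P_\pm$. Chebyshev's inequality for the walk thus gives
$$\mathbb E\big[(P_++P_-)\mathbf 1_{\mathcal N^c}\big]\le\theta/K^2 .$$

There are two lower bounds on $\mathbb E[\,|w_{2t}(i)|\mid w_t]$:

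- It is at least $|P_+-P_-|\ge P_++P_--2\sqrt{P_+P_-}$, by Jensen's inequality.
- It is at least $h_t-P_+-P_-$. To see this, restart a copy of the process from zero at time $t$, with the same signs and rounding variables. By Lemma 7(2), after $t$ steps the two processes differ at $i$ by at most $P_++P_-$ in conditional mean.

Use the first bound on $\mathcal N$ and the second on $\mathcal N^c$. With the Cauchy–Schwarz inequality,
$$h_{2t}\ge2h_t-h_t\Pr(\mathcal N)-\frac{2\theta}{K^2}-\theta\sqrt{\Pr(\mathcal N)}\ge2h_t-O(\theta^{7/5}).$$
Divide by $2\mu t$ and sum over $t=1,2,4,\dots,\ell/2$:
$$\frac{h_\ell}{\mu\ell}\ge1-O\big((\mu\ell)^{2/5}\big).$$
A sufficiently small $\mu_0$ completes the proof. ∎

**Proof of Theorem 6(c).** One coordinate of the models forms a vector $x_t\in\mathbb Z^n$ with
$$x_{t+1}=C(Mx_t+\mu\xi_t)=Mx_t+z_t,\qquad M=W-aI .$$
The entries of $z_t$ are orthogonal martingale differences. By symmetry they have a common variance, which lies in $[\mu^2,\mu^2+1/4]$.

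Let $e=\liminf_T\langle x(i)^2\rangle$. We must show that $e\gtrsim\sqrt R$, and that $e\gtrsim\Lambda$ when $\mu\le1$.

*Step 1: spectral estimates.* The eigenvalues of $I-W$ are $\omega_k=\frac23(1-\cos(2\pi k/n))\in[0,4/3]$. For $r\ge1$, comparison with an integral gives
$$\psi(r):=\frac1n\sum_k\frac1{\omega_k+1/r}\asymp\frac rn+\sqrt r .$$
Also $\mathcal G_i(r)\asymp\psi(r)$ for integers $r\ge1$. Thus, when $\mu\le1$,
$$\Lambda\asymp\frac{\psi(1/a)}{\psi(1/\mu)},\qquad \sqrt R\lesssim\Lambda\lesssim R. \tag{12}$$

If $e\ge R^2/64$, both claims hold. This covers $a\ge1/2$, because $e\ge\mu^2=a^2R^2$. Assume from now on that $e<R^2/64$ and $a<1/2$.

Then $\|M\|<1$, so second moments are bounded uniformly in time. Pass to a sequence of horizons along which $\langle x(i)^2\rangle\to e$ and $\langle z(i)^2\rangle\to u\ge\mu^2$. Along it, $\langle xx^\top\rangle$ tends to
$$\Sigma=u(I-M^2)^{-1}.$$
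The eigenvalues of $I-M^2$ lie between $(\omega_k+a)/6$ and $2(\omega_k+a)$. Hence
$$e\ge u\,\psi(1/a)/2. \tag{13}$$

If $\mu\ge\mu_0$, then (13) gives $e\gtrsim\mu^2a^{-1/2}=\mu^{3/2}\sqrt R\gtrsim\sqrt R$. It also gives $e\gtrsim\psi(1/a)\gtrsim\Lambda$ when $\mu\le1$.

*Step 2: a lower bound on the noise.* Let $\mu<\mu_0$, and choose a power of two $\ell$ with $\mu_0\le\mu\ell<2\mu_0$. Start the process of Lemma 11 at time $t$, with the same signs and rounding variables as $x$.

Adding the integer $x_t(i)$ to every entry of $w$ preserves its recursion. Iterating Lemma 7(2), and using symmetry for the drift term, gives
$$\mathbb E|x_{t+\ell}(i)-x_t(i)-w_\ell(i)|\le\sum_j(W^\ell)_{ij}\,\mathbb E|x_t(j)-x_t(i)|+a\sum_{r<\ell}\mathbb E|x_{t+r}(i)| .$$
Apply Lemma 11, average over $t$, and pass to the limit. By the triangle and Cauchy–Schwarz inequalities,
$$\frac{\mu_0}{2}\le\sqrt{2\big(\Sigma(I-M^\ell)\big)_{ii}}+\sqrt{2\big(\Sigma(I-W^\ell)\big)_{ii}}+a\ell\sqrt e .$$

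The last term is at most $(2\mu_0/R)(R/8)=\mu_0/4$. The eigenvalues of $I-M^\ell$ and $I-W^\ell$ are at most $\min\{2,\ell(\omega_k+a)\}$. Each quantity under the first two square roots is therefore at most
$$\frac{12u}{n}\sum_k\min\Big\{\frac2{\omega_k+a},\ \ell\Big\}\le36\,u\,\psi(\ell).$$

It follows that $u\gtrsim1/\psi(\ell)\gtrsim1/\psi(1/\mu)$. By (12) and (13),
$$e\gtrsim\frac{\psi(1/a)}{\psi(1/\mu)}\asymp\Lambda\gtrsim\sqrt R .$$
Multiplying by $L^2\beta^2$ proves part (c). ∎
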